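# Stochastic Online Linear Regression: How Light Can the Tail of the Regret Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the regret of stochastic online linear regression depends on the confidence level. Published high probability bounds grow at least linearly in $L=\log(1/\delta)$. We find the optimal dependence through three lower bounds, each matched by an algorithm. For noise level $\sigma$, feature bound $X$ and parameter bound $S$, the minimax regret is $d\sigma^2\log T+\sigma XS\sqrt{8L}+O(\log L)$, uniformly in $T$. If one algorithm must serve all confidence levels, the second term exactly doubles. Our algorithm for this case also has the lightest tail that a minimax algorithm can have, at every parameter. Last, without a bound on the parameter, an expected regret growing like $\phi(\|\theta_*\|)$ forces a confidence term of order $\phi^*(\sqrt L)$, where $\phi^*$ is the convex conjugate. Ridge regression and the forward algorithm lie at the heavy-tailed end of this trade-off.

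## 1 Introduction and preliminaries

Ouhamma, Maillard and Perchet [1] carried the analysis of ridge regression and of the *forward* algorithm [2, 3] from bounded adversarial labels to a linear model with unbounded noise. The regret is then an unbounded random variable, and a guarantee is a statement about its upper tail. Their bounds, and the sharper ones proved since [4], describe an exponential tail. We show that the tail can be made Gaussian while keeping the optimal growth in time, and we determine how it depends on what the learner knows.

**Setup:** In round $t$ the learner sees $x_t\in\mathbb R^d$ with $\|x_t\|\le X$, predicts $\hat y_t$, and observes $y_t=x_t^\top\theta_*+\epsilon_t$. Features may depend on the past. Given the past, $x_t$ and $\hat y_t$, the noise satisfies $\mathbb E e^{s\epsilon_t}\le e^{\sigma^2s^2/2}$ for all real $s$. As in [1], the regret is
$$\bar R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-x_t^\top\theta_*)^2 .$$
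We write $L=\log(1/\delta)$. We take $X$ and $\sigma$ as known and **normalize $X=\sigma=1$**. To restore units, multiply $\theta_*$ and its bound $S>0$ by $X/\sigma$, and multiply the resulting regret bound by $\sigma^2$.

Upper bounds hold in this general model. Lower bounds use only deterministic features and i.i.d. $\mathcal N(0,1)$ noise. They cover all algorithms, including randomized and nonlinear ones.

**Clipped weighted regression [Algorithm 1]:** Our upper bounds use one scheme. It splits each label into a moderate part and an excess. The moderate part receives a little extra weight, and the excess strengthens the regularization.

> **Algorithm 1.** Given $\lambda\ge2$, a closed convex set $\Theta$, a nonincreasing function $b:(0,\infty)\to(0,\infty]$, and convex penalties $(\Psi_V)_{V\ge0}$. Set $A_0=\lambda I$, $V_0=0$ and
> $$F_t(\theta)=\lambda\|\theta\|^2+\sum_{s\le t}\Big[(y_s-x_s^\top\theta)^2+c_s(\tilde y_s-x_s^\top\theta)^2\Big]+\Psi_{V_t}(\theta).$$
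> For $t=1,2,\dots$:
> 1. Predict $\hat y_t=x_t^\top\theta_{t-1}$, where $\theta_{t-1}=\arg\min_\Theta F_{t-1}$.
> 2. Set $w_t=x_t^\top A_{t-1}^{-1}x_t$, $\;c_t=w_t/(1-w_t)$ and $\tau_t=\sqrt{2\log(d/w_t^2)}$.
> 3. Observe $y_t$ and clip it at $\pm(b(w_t)+\tau_t)$ to obtain $\tilde y_t$.
> 4. Update $A_t=A_{t-1}+(1+c_t)x_tx_t^\top$ and $V_t=V_{t-1}+4(y_t-\tilde y_t)^2$.

Rounds with $x_t=0$ incur no regret and are skipped.

**Related work.** The closest result is due to Zhao, Zhou, He and Gu [4], who found the optimal order in $d$ and $T$ with an additive term linear in $L$. A term linear in $L$ also appears in the excess risk bounds of [5]. The recent work [6] treats a different question, uniformity over the scale of the features.

Minimax quantiles are studied in general in [7]. Gaps between $\delta$-dependent and $\delta$-free procedures are known in mean estimation [8], and trade-offs between expected regret and its tail are known for bandits [9].

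We borrow several ideas. The weights $1+c_t$ are those of Moroshko and Crammer [10], and label clipping is a standard device (see [11]). The penalty in Section 3.2 is the convex conjugate of the function with which Osękowski [12] proved a sharp square function inequality. Foster, Rakhlin and Sridharan [13] brought that function to online learning. Conjugate pairs are familiar in unconstrained adversarial learning [14, 15]. The volume argument in Appendix D.1 follows Rissanen [16].

**Paper outline and contributions:** Section 2 recalls existing bounds and an obstacle to improving them. Section 3 treats bounded parameters, and Section 4 removes the bound. Every upper bound holds for all $T$ simultaneously and has the optimal leading term $d\log T$.

| The learner knows | Optimal confidence term | Upper bound | Lower bound |
|---|---|---|---|
| $S$ and $\delta$ | $S\sqrt{8L}$ | Theorem 3.1 | Theorem 3.3 |
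| $S$ only | $2S\sqrt{8L}$ | Theorem 3.2 | Theorem 3.4 |
| no bound, and pays $\phi(\lVert\theta_*\rVert)$ in expectation | order $\phi^*(\sqrt L)$ | Theorem 4.1 | Theorem 4.2 |

## 2 Existing bounds and limitations

### 2.1 High probability regret bounds (existing results)

Theorem 3.3 of [1] states that, with probability at least $1-\delta$, the forward algorithm satisfies
$$\bar R_T\le 2d\log\Big(1+\frac T{\lambda d}\Big)\log\frac{(1+T/\lambda d)^{d/2}}{\delta/2}+o(\log^2T).$$
The corresponding bound for ridge has an extra factor depending on $\lambda$. For a suitable fixed $\lambda$, the analysis of [4] improves the ridge bound to
$$\bar R_T=O\big(d\log(1+T/d)+S^2+L\big).$$
That paper also shows that order $d\log(T/d)$ is necessary in expectation. Neither paper gives a lower bound in $\delta$.

### 2.2 Limitation: the prediction error has an exponential tail

Put $r_t=\hat y_t-x_t^\top\theta_*$, so that $\bar R_T=\sum r_t^2-2\sum\epsilon_tr_t$. The analysis of [1] bounds the absolute values of these two sums separately. No such argument can improve on order $L$.

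To see this, let $\delta<1/4$, $TS^2\ge L/2$ and $x_t=e_1$. Take $\theta_*=\pm ae_1$ with $2Ta^2=\log\frac1{4\delta}$, and let $E=\{\sum\hat y_t\le0\}$. We have $\sum r_t^2\ge Ta^2$ on $E$ under the plus sign, and on $E^c$ under the minus sign. The Bretagnolle–Huber inequality gives
$$P_+(E)+P_-(E^c)\ge\tfrac12e^{-\mathrm{KL}(P_+\|P_-)}=\tfrac12e^{-2Ta^2}=2\delta .$$
So for every algorithm, one of the signs gives $\sum r_t^2\ge\frac12\log\frac1{4\delta}$ with probability at least $\delta$. A lighter tail must come from cancellation between the two sums.

## 3 High probability bounds

### 3.1 Known confidence level

Without clipping or penalty, Algorithm 1 is the forecaster of [10].

**Theorem 3.1.** *Let $m>0$. Run Algorithm 1 with $\lambda=m+2$, $\Theta=\mathbb R^d$, $b=\infty$ and $\Psi=0$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*
$$\bar R_T\le d\log(1+m+T/d)+(m+2)\|\theta_*\|^2+\frac{2L}m+3d .$$
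*If $\|\theta_*\|\le S$ and $m=\sqrt{2L}/S$, this is at most $d\log(1+m+T/d)+S\sqrt{8L}+2S^2+3d$.*

The proof is in Appendix B.

**Remark 1** (Tuning to $\delta$). The order $\sqrt L$ can also be obtained, with larger constants, by retuning $\lambda$ in the lemmas of [4]. The point of Theorem 3.1 is that both leading constants are optimal. In either case the tuned algorithm serves a single value of $\delta$.

### 3.2 Unknown confidence level

We now give one algorithm whose regret has a Gaussian upper tail.

**Theorem 3.2.** *Run Algorithm 1 with $\lambda=2$, $\Theta=\{\|\theta\|\le S\}$, $b=S$ and*
$$\Psi_V(\theta)=\sqrt{2V(S^2+\|\theta\|^2)} .$$
*If $\|\theta_*\|\le S$, then for every $\delta\le e^{-2}$, with probability at least $1-\delta$, for all $T$,*
$$\bar R_T\le d\log(1+T/d)+4\sqrt{(S^2+\|\theta_*\|^2)L}+Cd\big(S^2+\log(dL)\big)\log L ,$$
*where $C$ is an absolute constant.*

*Proof (sketch).* Appendix C contains the complete argument. A deterministic inequality bounds the regret by $2\|\theta_*\|^2+\sum c_t(\tilde y_t-x_t^\top\theta_*)^2+\Psi_{V_T}(\theta_*)$. Because of clipping, the sum exceeds $d\log T$ by only $O(\log^2L)$. The thresholds $\tau_t$ grow just fast enough that $V_T\le8L+12$ for all $T$. ∎

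### 3.3 Tightness of the bounds

Let $\bar\Phi$ be the standard Gaussian tail function and $\log_+=\max(\log,0)$.

**Theorem 3.3** (Known confidence level). *Let $\delta\le0.03$, $z=\bar\Phi^{-1}(5\delta)$, $T\ge1$ and $n=\lfloor(T-1)/d\rfloor$. There are features such that, for every algorithm, some $\|\theta_*\|\le S$ gives, with probability greater than $\delta$,*
$$\bar R_T\ge 2Sz+d\log_+\frac{n\min(S^2,1)}{256\,dz^2}-4 .$$

Let $\mathcal R^*(T,\delta)$ be the infimum of the numbers $r$ for which some algorithm guarantees $P(\bar R_T>r)\le\delta$ in every instance with $\|\theta_*\|\le S$. Since $z=\sqrt{2L}+O(1)$, Theorems 3.1 and 3.3 give the following.

**Corollary 3.3.1.** *For all $T\ge1$ and $\delta\le0.03$,*
$$\mathcal R^*(T,\delta)=d\log T+S\sqrt{8L}+O(\log L),$$
*where the implied constant depends only on $d$ and $S$.*

At $\|\theta_*\|=S$, the confidence term of Theorem 3.2 is twice this one. Both the factor two and the dependence on $\|\theta_*\|$ are forced.

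Fix an algorithm that receives neither $\delta$ nor $T$, and any unit vector $v$. Let $x_t=v$ and $\theta_*=\mu v$. With $Q_\delta(\bar R_T)=\inf\{r:P(\bar R_T>r)\le\delta\}$, define
$$\kappa(\mu)=\sup_{T\ge1}\ \limsup_{\delta\to0}\frac{Q_\delta(\bar R_T)}{\sqrt L}.$$
A guarantee of the form $f(T)+k\sqrt L+o(\sqrt L)$ implies $\kappa(\mu)\le k$, however fast $f$ grows.

**Theorem 3.4** (Unknown confidence level). *Every such algorithm satisfies*
$$\max\{\kappa(S),\kappa(-S)\}\ge2\sqrt8\,S .$$
*If equality holds, then*
$$\kappa(\mu)\ge4\sqrt{S^2+\mu^2}\qquad\text{for every }\mu\in[-S,S].$$

The algorithm of Theorem 3.2 therefore attains equality at every $\mu$.

*Proof (sketch).* An algorithm that does well at $S$ sometimes predicts near $S$, with a probability that does not depend on $\delta$. A very negative label then exposes it to the diameter $2S$ of the range. If the algorithm is minimax, this label uses up its whole allowance at $-S$, so it must soon predict near $-S$. A very positive label then strikes a second time. The two errors combine to $\sqrt{(S-\mu)^2+(S+\mu)^2}$. Appendix D proves both lower bounds in full. ∎

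## 4 Application: unbounded parameters

Ridge regression and the forward algorithm run without any bound on $\theta_*$ or on the labels, a property emphasized in [1]. We now determine what this costs in the tail.

A *growth function of order $p\ge2$* is a differentiable $\phi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which $s\mapsto\phi(s^{1/p})$ is convex. Its conjugate is $\phi^*(y)=\sup_{s\ge0}\{sy-\phi(s)\}$.

**Theorem 4.1.** *Let $\phi$ have order $p>2$. Run Algorithm 1 with $\lambda=2$, $\Theta=\mathbb R^d$, $b(w)$ the positive solution of $b^2/\phi(b)=w$, and*
$$\Psi_V(\theta)=\phi(\|\theta\|)+\frac{V}{\phi^*(\sqrt V)}\|\theta\|^2+8\phi^*(\sqrt V),$$
*where $0/0=0$. For every $\theta_*\in\mathbb R^d$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $T$,*
$$\bar R_T\le d\log(1+T/d)+C_{d,\phi}\Big(1+\phi(\|\theta_*\|)+\phi^*(\sqrt L)\Big).$$

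For $\phi(s)=s^2$, the same bound is Theorem 3.1 with $m=1$. Integrating over $\delta$ bounds the expected regret $\mathbb E\sum r_t^2$ by a constant times $1+\phi(\|\theta_*\|)+\log T$. This weaker property already forces the conjugate term, even at $\theta_*=0$.

**Theorem 4.2** (The conjugate is necessary). *Let $\phi$ have order $p\ge2$, and let $K\ge\max\{1,1/\phi(1)\}$. There is $L_0=L_0(K,\phi)$ such that the following holds whenever $L\ge L_0$ and $L\le T\le e^{\sqrt L}$. Let $x_t=e_1$. Suppose that an algorithm, which may know $T$ and $\delta$, satisfies*
$$\mathbb E_{\theta_*=ae_1}\sum_{t\le T}(\hat y_t-a)^2\le K\big(\phi(a)+\log T\big)\qquad\text{for all }a\ge1 .$$
*Then at $\theta_*=0$, with probability greater than $\delta$,*
$$\bar R_T\ge(170K)^{-2}\,\phi^*(\sqrt L).$$

Both theorems are proved in Appendix E. For example, paying $\|\theta_*\|^p$ gives the optimal confidence term $L^{p/(2p-2)}$, and paying $\|\theta_*\|^3e^{\|\theta_*\|}$ gives $\sqrt L\log L$.

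**Remark 2** (Ridge and the forward algorithm). When $x_t=e_1$, both predict $\sum_{s<t}y_s/(\lambda'+t-1)$, with $\lambda'=\lambda$ for ridge and $\lambda'=\lambda+1$ for the forward algorithm. Their expected regret is
$$\sum_{t\le T}\frac{\lambda'^2a^2+t-1}{(\lambda'+t-1)^2}\le(1+\lambda')a^2+1+\log T .$$
Theorem 4.2 applies with $\phi(s)=s^2$. For every fixed $\lambda>0$, a term linear in $L$ is thus unavoidable for these algorithms, and for any modification that keeps such a quadratic bound.

## 5 Conclusion

We identified how far the confidence dependence in [1] can be improved. It is $\sqrt L$ when a norm bound is known, with an exact price of two for not knowing $\delta$. Otherwise it is the conjugate of the price paid for the norm. The constants of Section 3 are sharp as $\delta\to0$, with remainders that do not grow with $T$. The bounds of Section 4 match only up to factors depending on $d$ and $\phi$. Their exact constants remain open, as does Theorem 3.2 for an unknown noise level.

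## A Deterministic regret upper bound

Since $A_t\succeq\lambda I$, we have $w_t\le1/\lambda\le1/2$ and $c_t\le2w_t$.

**Lemma A.1** (Technical inequalities). *For all $T$ and $u>0$,*
$$\sum_{t\le T}\frac{w_t^2}{u+w_t}\le d\log\Big(1+\frac1{\lambda u}\Big),\qquad \sum_{t\le T}w_t^2\le\frac d\lambda,$$
$$\sum_{t\le T}c_t\le d\log\Big(1+\frac{T}{d(\lambda-1)}\Big)+\frac d{\lambda-1}.$$

*Proof.* Let $P_t=A_t^{-1}$ and $f(s)=s^2/(u+s)$. The Sherman–Morrison formula gives $P_t=P_{t-1}-P_{t-1}x_tx_t^\top P_{t-1}$. Hence
$$\frac{\det(uI+P_t)}{\det(uI+P_{t-1})}=1-x_t^\top f(P_{t-1})x_t\le1-f(w_t)\le e^{-f(w_t)}.$$
The first inequality is Jensen's, since $f$ is convex, $f(0)=0$ and $\|x_t\|\le1$. The determinant starts at $(u+1/\lambda)^d$ and stays above $u^d$, which proves the first claim. Multiplying that claim by $u$ and letting $u\to\infty$ gives the second.

For the third, note that $c_t\le w_t+\frac\lambda{\lambda-1}w_t^2$ and
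$$w_t\le-\log(1-w_t)=\log(\det A_t/\det A_{t-1}).$$
Conclude by the AM–GM inequality, using $\operatorname{tr}A_T\le\lambda d+T\lambda/(\lambda-1)$. ∎

Call $(\Psi_V)$ *admissible* if each $\Psi_V$ is nonnegative, convex and differentiable, and if for all $V,g\ge0$ and $\theta,\theta'\in\Theta$,
$$\Psi_{V+g^2}(\theta)\ \ge\ \Psi_V(\theta')+\langle\nabla\Psi_V(\theta'),\theta-\theta'\rangle+g\|\theta-\theta'\|. \tag{1}$$

**Lemma A.2.** *Suppose that the penalties are admissible, or that $b=\infty$ and $\Psi=0$. If $\theta_*\in\Theta$, then on every sequence of observations,*
$$\bar R_T\le\lambda\|\theta_*\|^2+\sum_{t\le T}c_t(\tilde y_t-x_t^\top\theta_*)^2+\Psi_{V_T}(\theta_*).$$

*Proof.* Fix $t$ and $\theta\in\Theta$, and put
$$\Delta=\theta-\theta_{t-1},\qquad\alpha=x_t^\top\Delta,\qquad\beta=\tilde y_t-x_t^\top\theta,\qquad\xi=y_t-\tilde y_t .$$
Then $y_t-\hat y_t=\xi+\beta+\alpha$. The quadratic part of $F_{t-1}$ has Hessian $2A_{t-1}$, and $\langle\nabla F_{t-1}(\theta_{t-1}),\Delta\rangle\ge0$ by optimality. Expand $F_{t-1}$ around $\theta_{t-1}$ and apply (1) with $g=2|\xi|$. (In the unclipped case $g=0$, and (1) is trivial.) This gives
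$$F_t(\theta)-F_{t-1}(\theta_{t-1})\ge\Delta^\top A_{t-1}\Delta+2|\xi|\,\|\Delta\|+(\xi+\beta)^2+c_t\beta^2 .$$
By Cauchy–Schwarz, $\Delta^\top A_{t-1}\Delta\ge\alpha^2/w_t=\alpha^2+\alpha^2/c_t$ and $|\xi|\,\|\Delta\|\ge\xi\alpha$. The right side is therefore at least
$$(\xi+\beta+\alpha)^2+\frac{(\alpha-c_t\beta)^2}{c_t}\ge(y_t-\hat y_t)^2 .$$
Take $\theta=\theta_t$ and sum over $t$. Since $F_0\ge0$, we get $\sum_t(y_t-\hat y_t)^2\le F_T(\theta_T)\le F_T(\theta_*)$. ∎

## B Known confidence level (Proof of Theorem 3.1)

We use two standard facts here and in Appendix C. First, conditionally on the past,
$$P(|\epsilon_t|>s)\le2e^{-s^2/2},\qquad \mathbb Ee^{v\epsilon_t^2/2}\le(1-v)^{-1/2}\quad(0\le v<1). \tag{2}$$
Second, suppose $\mathbb E[e^{Z_t}\mid\text{past}]\le e^{a_t}$ with $a_t$ predictable. By Ville's inequality, with probability at least $1-\delta$ we have $\sum_{t\le T}Z_t\le\sum_{t\le T}a_t+L$ for all $T$.

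With $\lambda=m+2$, we have $mc_t\le m/(m+1)$. The function $(-\log(1-v)-v)/v^2$ is increasing, and $(m+1)c_t\le(m+2)w_t$. Hence
$$-\log(1-mc_t)\le mc_t+(m+2)^2w_t^2\log(1+m).$$
Apply Ville's inequality to $Z_t=mc_t\epsilon_t^2/2$ and use Lemma A.1. With probability at least $1-\delta$, for all $T$,
$$\sum_{t\le T}c_t\epsilon_t^2\le\frac{2L}m+\sum_{t\le T}c_t+d\Big(1+\frac2m\Big)\log(1+m)\le\frac{2L}m+d\log(1+m+T/d)+3d .$$
Lemma A.2 completes the proof. ∎

## C Analysis of the clipped algorithm

**Lemma C.1** (Tail inequality). *Run Algorithm 1 with $\lambda=2$ and admissible penalties, and let $\theta_*\in\Theta$. Fix $u\in(0,1]$ such that $D:=b(u)\ge\|\theta_*\|$. With probability at least $1-\delta$, for all $T$,*
$$\sqrt{V_T}\le2\sqrt{2L+3}+2\Big(\sum_{t\le T}\big(\|\theta_*\|-b(w_t)\big)_+^2\Big)^{1/2}, \tag{3}$$
$$\bar R_T\le d\log(1+T/d)+\Psi_{V_T}(\theta_*)+C\Big[uL+d\Big(D^2+\log\frac{2d}u\Big)\log\frac2u\Big], \tag{4}$$
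*where $C$ is an absolute constant.*

*Proof.* **First step: the excess.** We have $\tau_t^2\ge2$. By (2), conditionally on the past,
$$\mathbb Ee^{(|\epsilon_t|-\tau_t)_+^2/2}=1+\int_0^\infty se^{s^2/2}P(|\epsilon_t|>\tau_t+s)\,ds\le1+\frac{2e^{-\tau_t^2/2}}{\tau_t^2}\le e^{w_t^2/d}.$$
Lemma A.1 gives $\sum w_t^2/d\le1/2$. So with probability at least $1-\delta/2$,
$$\sum_t(|\epsilon_t|-\tau_t)_+^2\le2\log(2/\delta)+1\le2L+3 .$$
Now (3) follows from Minkowski's inequality and
$$|y_t-\tilde y_t|\le(|\epsilon_t|-\tau_t)_++(\|\theta_*\|-b(w_t))_+ .$$

**Second step: rounds with $w_t\le u$.** Here $b(w_t)\ge\|\theta_*\|$, so the clipping interval contains $x_t^\top\theta_*$ and $|\tilde y_t-x_t^\top\theta_*|\le|\epsilon_t|$. Use (2) with $v=c_t/(4u)\le1/2$, for which $-\log(1-v)\le v+v^2$. With probability at least $1-\delta/2$, for all $T$,
$$\sum_{t\le T,\;w_t\le u}c_t\epsilon_t^2\le\sum_{t\le T,\;w_t\le u}\Big(c_t+\frac{c_t^2}{4u}\Big)+8u\log\frac2\delta .$$
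On these rounds $c_t^2/(4u)\le2w_t^2/(u+w_t)$. By Lemma A.1, the right side is at most
$$d\log(1+T/d)+d+2d\log(2/u)+8u\log(2/\delta).$$

**Third step: rounds with $w_t>u$.** Here $|\tilde y_t-x_t^\top\theta_*|\le2D+\sqrt{2\log(d/u^2)}$ and $c_t\le4w_t^2/(u+w_t)$. By Lemma A.1, deterministically,
$$\sum_{w_t>u}c_t(\tilde y_t-x_t^\top\theta_*)^2\le4d\big(8D^2+4\log(d/u^2)\big)\log(2/u).$$

**Proof aggregation.** A union bound and Lemma A.2 give (4). ∎

### Proof of Theorem 3.2

We first check (1). Let $\Delta=\theta-\theta'$, and let $v=(S,\theta)$ and $v'=(S,\theta')$ in $\mathbb R^{d+1}$. Write $\|v\|^2=\alpha^2+\beta^2$, where $\alpha=\langle v,v'\rangle/\|v'\|$ and $\beta$ is the distance from $v$ to the line $\mathbb Rv'$. This is also the distance from $v-v'=(0,\Delta)$ to that line. Since $\|\theta'\|\le S$,
$$\beta^2=\|\Delta\|^2-\frac{\langle\Delta,\theta'\rangle^2}{S^2+\|\theta'\|^2}\ge\frac{\|\Delta\|^2}2 .$$
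The right side of (1) equals $\sqrt{2V}\alpha+g\|\Delta\|$. It is therefore at most
$$\sqrt2\,(\sqrt V\alpha+g\beta)\le\sqrt{2(V+g^2)}\,\|v\|=\Psi_{V+g^2}(\theta).$$

Now apply Lemma C.1 with $u=1/L$ and $D=S$. By (3), $V_T\le8L+12$, so
$$\Psi_{V_T}(\theta_*)\le4\sqrt{(S^2+\|\theta_*\|^2)L}+7S .$$
Substituting in (4) proves the theorem. ∎

## D Lower bounds

We treat the algorithm's randomness as a seed drawn before the first round. Fix the seed and an initial segment of the labels. The regret $R'$ of the remaining rounds equals $2\log(p/q)$, where $p$ is the true density of the remaining labels and
$$q=\prod_t(2\pi)^{-1/2}e^{-(y_t-\hat y_t)^2/2}.$$
Each $\hat y_t$ depends only on earlier labels, so $q$ is also a probability density. Markov's inequality gives
$$P(R'<-2)=P(q/p>e)\le1/2 . \tag{5}$$

### D.1 Proof of Theorem 3.3

Take $x_1=e_1$ and then cycle through $e_1,\dots,e_d$. By symmetry, assume that $P(\hat y_1\le0)\ge1/2$. Note that $z\ge1$, and put
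$$r=\frac{\min(S,1)}{2z},\qquad s_0=S-2r\ge0 .$$
Let $\pi$ be the uniform law on the ball of radius $r$ centered at $(S-r)e_1$. Every $\theta$ in this ball has $\|\theta\|\le S$ and first coordinate in $[s_0,S]$.

**First step: the first round.** Let $E=\{\hat y_1\le0,\ y_1\ge s_0+z\}$, and note that $s_0+z\ge S$. On $E$, the regret of the first round is at least
$$y_1^2-(y_1-s_0)^2\ge2s_0z\ge2Sz-2 .$$
On $[s_0+z,\infty)$, the density of $y_1$ under every such $\theta$ dominates the $\mathcal N(s_0,1)$ density. The latter gives this half-line mass $5\delta$.

**Second step: the other rounds.** Fix the seed and $y_1$, and let $P'_\theta$ be the law of the remaining labels. Put
$$\rho=d\log_+\frac{nr^2}{64d}-2 .$$
We claim that $\int P'_\theta(R'\ge\rho)\,\pi(d\theta)\ge1/2$. If the logarithm vanishes, this follows from (5).

Otherwise $n\ge1$. Let $\bar\theta$ estimate each coordinate by the mean of $n$ of the remaining labels, and put $s=2\sqrt{d/n}$. Markov's inequality gives $P'_\theta(\|\bar\theta-\theta\|>s)\le1/4$. On $\{R'<\rho\}$ we have $p\le e^{\rho/2}q$, and $q$ does not depend on $\theta$. By Fubini's theorem,
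$$\int P'_\theta\big(R'<\rho,\ \|\bar\theta-\theta\|\le s\big)\,\pi(d\theta)\le e^{\rho/2}(s/r)^d\le4^{-d}.$$
This proves the claim.

**Proof aggregation.** Replace the density of $y_1$ by its lower bound from the first step, which does not depend on $\theta$. Integrating over $\theta$ first, we get
$$\int P_\theta(E,\ R'\ge\rho)\,\pi(d\theta)\ge\tfrac12\cdot5\delta\cdot\tfrac12>\delta .$$
So some $\theta$ gives $\bar R_T\ge2Sz-2+\rho$ with probability greater than $\delta$. ∎

### D.2 Proof of Theorem 3.4

Write $P_\mu$ for the law under $\theta_*=\mu v$. In this proof $z\to\infty$, and implied constants may depend on everything except $z$. We use two observations.

*(a)* Suppose that, for a fixed $T$ and along a sequence $z\to\infty$,
$$P_\mu\big(\bar R_T\ge2\alpha z-O(1)\big)\ge e^{-\beta^2z^2/2-O(z)} .$$
Taking $\delta$ to be half the right side shows that $\kappa(\mu)\ge\sqrt8\,\alpha/\beta$.

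*(b)* Let $|\mu|,|\nu|\le S$, $|s|\ge S+1$ and $y\in[s,s+1]$. If $s(\nu-\hat y)\ge0$, then $\nu$ lies between $\hat y$ and $y$. Hence
$$(y-\hat y)^2-(y-\mu)^2\ge(y-\nu)^2-(y-\mu)^2\ge2s(\mu-\nu)-4S(1+S).$$

We may assume $\kappa(S)<\infty$, since otherwise there is nothing to prove. Fix $0<\eta<\min(S,1)$ and put $\gamma=\eta^2/2$.

**First step: the algorithm sometimes predicts near $S$.** Suppose that $\hat y_t<S-\gamma$ almost surely for all $t$. Consider the event that $y_1,\dots,y_k\in[z,z+1]$. By (b), observation (a) applies at $\mu=S$ with $\alpha=k\gamma$ and $\beta=\sqrt k$. This gives $\kappa(S)\ge\gamma\sqrt{8k}$ for every $k$, a contradiction.

Hence there are $t_0$ and $M$ for which
$$E_0=\{\hat y_{t_0}\ge S-\gamma,\ \ |y_t|\le M\text{ for all }t<t_0\}$$
has positive probability. This holds under every $P_\mu$, because these laws are equivalent at finite horizons. On $E_0$, the regret before round $t_0$ is at least $-t_0(M+S)^2$ for every $|\mu|\le S$.

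**Second step: one large label.** On $E_0\cap\{y_{t_0}\in[-z,-z+1]\}$, observation (b) gives
$$\bar R_{t_0}\ge2z(S-\gamma-\mu)-O(1). \tag{6}$$
This event has probability at least $e^{-z^2/2-O(z)}$. Thus $\kappa(-S)\ge\sqrt8(2S-\gamma)$. Letting $\eta\to0$ proves the first claim.

**Third step: a second large label.** Now assume $\kappa(-S)\le2\sqrt8S$. Fix $\rho>0$ and an integer $n>2S$, and put $h=\eta/n$. Define an auxiliary law $\mathbb Q_z$ as follows.

- Draw the seed and the labels before $t_0$ from $P_0(\cdot\mid E_0)$.
- Draw $y_{t_0}$ uniformly from $[-z,-z+1]$.
- In each of the next $n$ rounds, if $\hat y_t>-S+\eta$, draw $y_t$ uniformly from $[-hz,-hz+1]$. Otherwise draw it uniformly from $[\rho z,\rho z+1]$ and stop.

There are $n+1$ outcomes: stopping in one of the $n$ rounds, or not stopping. One fixed outcome has $\mathbb Q_z$-probability at least $1/(n+1)$ along a sequence $z\to\infty$. It determines a fixed horizon.

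On this outcome, and for every $|\mu|\le S$, we have $P_\mu\ge e^{-\beta^2z^2/2-O(z)}\,\mathbb Q_z$ as measures on histories up to that horizon. Here $\beta^2=1+\eta^2/n$ if the process does not stop, and $\beta^2=1+\eta^2/n+\rho^2$ if it does. Indeed, the labels before $t_0$ are bounded, and the Gaussian density on $[s,s+1]$ is at least $e^{-s^2/2-O(|s|+1)}$.

Suppose the outcome is not stopping. Use (6), and (b) with $\nu=-S+\eta$. Observation (a) then applies at $\mu=-S$ with
$$\alpha=2S-\gamma+nh\eta=2S+\eta^2/2>2S+S\eta^2/n\ge2S\beta .$$
This contradicts $\kappa(-S)\le2\sqrt8S$.

So the process stops. Fix any $|\mu|\le S$. By (b), the intermediate rounds contribute at least $-4S\eta z-O(1)$ in total, and the last round contributes at least $2\rho z(S+\mu-\eta)-O(1)$. With (6) and (a), this yields
$$\kappa(\mu)\ge\sqrt8\;\frac{S-\gamma-\mu-2S\eta+\rho(S+\mu-\eta)}{\sqrt{1+\eta^2/n+\rho^2}} .$$
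Let $\eta\to0$ and take the supremum over $\rho>0$. We obtain
$$\kappa(\mu)\ge\sqrt8\sqrt{(S-\mu)^2+(S+\mu)^2}=4\sqrt{S^2+\mu^2}.\qquad∎$$

## E Unbounded parameters

A growth function of order $p$ has the following properties.

- **(G1)** The functions $\phi(\sqrt{\cdot})$ and $\phi$ are convex, and $\phi(\eta s)\le\eta^p\phi(s)$ for $0\le\eta\le1$. If $p>2$, then $\phi(s)/s^2$ increases strictly from $0$ to $\infty$, so $b$ is well defined and decreasing.
- **(G2)** The ratio $\phi^*(y)/y^2$ is positive, finite and nonincreasing. For monotonicity, note that for $A\ge1$,
$$\phi^*(Ay)=\sup_s\{A^2sy-\phi(As)\}\le A^2\phi^*(y).$$
Hence $v\mapsto\phi^*(\sqrt v)$ is subadditive and at most $\phi^*(1)(1+v)$.
- **(G3)** We have $\phi^*(\phi(a)/a)\le\phi(a)$. Indeed, $s\phi(a)/a-\phi(s)$ is at most $\phi(a)$ for $s\le a$ and is nonpositive for $s\ge a$.

### E.1 Proof of Theorem 4.1

Let $\Lambda(V)=V/\phi^*(\sqrt V)$, which is nondecreasing by (G2). Constants $C$ depend only on $d$ and $\phi$.

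**First step: admissibility.** Let $\Delta=\|\theta-\theta'\|$. The function $\phi(\sqrt\cdot)$ is convex and superadditive, so the parallelogram law gives
$$\phi\big(\|\theta+\theta'\|/2\big)+\phi(\Delta/2)\le\tfrac12\phi(\|\theta\|)+\tfrac12\phi(\|\theta'\|).$$
Bound the first term below by the tangent at $\theta'$. This shows that the Bregman divergence of $\phi(\|\cdot\|)$ is at least $2\phi(\Delta/2)$. To prove (1), it therefore suffices to show that, for $g>0$,
$$2\phi(\Delta/2)+\Lambda(V)\Delta^2+8J\ge g\Delta,\qquad\text{where } J=\phi^*\big(\sqrt{V+g^2}\big)-\phi^*\big(\sqrt V\big).$$
Since $\phi^*$ is convex and vanishes at $0$,
$$J\ge\phi^*\big(\sqrt{V+g^2}\big)\Big(1-\sqrt{\tfrac V{V+g^2}}\Big)\ge\phi^*\big(\sqrt{V+g^2}\big)\frac{g^2}{2(V+g^2)} .$$
If $g^2\le V$, then $J\ge g^2/(4\Lambda(V))$, and so $\Lambda(V)\Delta^2+J\ge g\Delta$. If $g^2>V$, then $8J\ge2\phi^*(g)$, and Young's inequality gives $2\phi(\Delta/2)+2\phi^*(g)\ge g\Delta$.

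**Second step: size of the penalty.** For $V>0$, put $s_0=2\phi^*(\sqrt V)/\sqrt V$. Then $\Lambda(V)s_0^2=4\phi^*(\sqrt V)$, and Young's inequality gives $\phi(s_0)\ge\phi^*(\sqrt V)$. Thus $\Lambda(V)s^2\le4\phi^*(\sqrt V)$ for $s\le s_0$. By (G1), $\Lambda(V)s^2\le4\phi(s)$ for $s\ge s_0$. Consequently, for all $V\ge0$,
$$\Psi_V(\theta)\le5\phi(\|\theta\|)+12\phi^*(\sqrt V). \tag{7}$$

**Third step: the terms of Lemma C.1.** Let $s=\|\theta_*\|$ and
$$D=\max\{1,\ b(1),\ s,\ \phi^{-1}(L)\},\qquad u=D^2/\phi(D).$$
Then $u\le1$ and $b(u)=D$, so the lemma applies.

For $s>0$, the condition $b(w_t)<s$ means $w_t>s^2/\phi(s)$. By Lemma A.1, this happens in at most $d\phi(s)^2/(2s^4)$ rounds. Hence (3) gives
$$V_T\le16L+24+4d\,(\phi(s)/s)^2,$$
where the last term is absent if $s=0$. By (7), (G2) and (G3),
$$\Psi_{V_T}(\theta_*)\le C\big(1+\phi(s)+\phi^*(\sqrt L)\big).$$

Since $uL\le D^2$ and $D\ge1$, the bracket in (4) is at most $CD^2\log^2(2/u)$. Put $y=\sqrt{\phi(D)}=D/\sqrt u$ and $\eta=(\sqrt u/2)^{1/(p-1)}$. By (G1),
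$$\phi^*(y)\ge\eta Dy-\eta^py^2=\tfrac12\eta Dy\ge\tfrac14D^2u^{-\frac{p-2}{2(p-1)}} .$$
Because $p>2$, the bracket is at most $C\phi^*(y)$. Finally $y^2\le C+\phi(s)+L$, so (G2) gives
$$\phi^*(y)\le\phi^*(\sqrt L)+C(1+\phi(s)).$$

**Proof aggregation.** Substitute these bounds in (4). ∎

### E.2 Proof of Theorem 4.2

Let $\eta=1/(170K)$, and choose $a$ with $\phi(a)/a=\eta\sqrt L$. For large $L$ we have $a\ge1/\eta$, so $\phi(a)\ge\sqrt L\ge\log T$. Also $K\phi(a)\ge a^2$ by (G1). The integer $k=\lceil16K\phi(a)/a^2\rceil$ therefore satisfies
$$16\le k\le17K\phi(a)/a^2,\qquad ka\le\sqrt L/10,\qquad k\le T .$$

**First step: the algorithm learns $a$ quickly.** Let $N$ be the first round with $\hat y_N\ge a/2$, and let
$$E=\Big\{N\le k,\ \sum_{t<N}y_t^2\le8ka^2\Big\}.$$
If $N>k$, then $\sum_t(\hat y_t-a)^2\ge4K\phi(a)$. Under $P_a$ the mean of this sum is at most $2K\phi(a)$, so $P_a(N>k)\le1/2$. Markov's inequality also gives $P_a(\sum_{t\le k}y_t^2>8ka^2)\le1/4$. Hence $P_a(E)\ge1/4$.

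**Second step: noise can imitate $a$.** The event $E\cap\{N=t\}$ depends only on the seed and the first $t-1$ labels. On this event, the likelihood ratio $dP_0/dP_a$ of those labels is at least
$$\exp\Big(-\tfrac12\sum_{s<t}y_s^2\Big)\ge e^{-4ka^2}.$$
Since $4ka^2\le(ka)^2/4\le L/400$, summing over $t$ gives $P_0(E)\ge\frac14e^{-L/400}$.

**Third step: one large label.** Work under $P_0$. On $E$, the regret before round $N$ is at least $-8ka^2$. If $y_N\le-9ka$, then round $N$ contributes $\hat y_N^2-2\hat y_Ny_N\ge9ka^2$. By (5), the later rounds contribute at least $-2$ with conditional probability at least $1/2$.

**Proof aggregation.** For large $L$, these events occur together with probability at least
$$\tfrac18e^{-L/400}\,\bar\Phi(0.9\sqrt L)>e^{-L}=\delta .$$
When they do, (G3) and (G2) give
$$\bar R_T\ge ka^2-2\ge\phi(a)\ge\phi^*(\eta\sqrt L)\ge\eta^2\phi^*(\sqrt L).\qquad∎$$
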